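\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DA}{\mathbf{DA}}

\begin{document}
\title{Polynomial-Time Learning of \\ Counter-Free Symbolic Reward Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Symbolic Reward Machines (SRMs) represent non-Markovian rewards without a labeling function, but the known methods for inferring them have no polynomial time bound. We determine which transition structures can be learned efficiently from ordinary episodes that carry one reward each. In every finite Markov environment with an inverse-polynomial amount of noise, counter-free SRMs with a fixed number of states are learnable in polynomial time. This covers every fixed task of linear temporal logic on finite traces, and it extends to smooth continuous environments of fixed dimension. If the transition monoid contains a counter, every statistical query learner has exponential cost. We also find the boundary when the environment is arbitrary and the guards may be random. Polynomial statistical query learning is then possible exactly for the monoids in the class $\DA$, which includes those of all acyclic machines.
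\end{abstract}

\section{Introduction}
Many tasks in Reinforcement Learning (RL) reward a sequence of events rather than a single move. Reward Machines (RMs) \cite{icarte} describe such tasks by finite automata, and JIRP \cite{xu} infers the automaton from experience. Both need a labeling function that reports which events occur. Krug and Neider \cite{krug} remove this function. Their Symbolic Reward Machines (SRMs) evaluate formulas on the raw observation, and their algorithm LSRM fits the states and the formulas to counterexamples with an SMT solver.

The guarantees for LSRM hold only in the limit. They leave open whether one can do without a labeling function at a reasonable computational price. The question is nontrivial even for a machine with three states. With labels from a fixed alphabet, there are only constantly many such machines to try. Without labels, the number of possible guards is exponential in the number of observations, and one reward has to be attributed to the events of a whole episode.

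We answer this question for machines with a fixed number of states. The learner sees episodes of length $H$ from a fixed exploration policy in an unknown environment with state space $S$. It must predict the reward of a new episode up to an expected error $\varepsilon$. The complexity of this problem is determined by the transition monoid of the machine.
\begin{enumerate}
\item Suppose that every event has a chance of at least $\beta$ to occur at each step. If the monoid is \emph{counter-free}, the reward is learnable in time polynomial in $|S|$, $H$, $1/\beta$ and $1/\varepsilon$. Otherwise, statistical query learners have exponential cost (Theorem~\ref{thm:counter}). The chance $\beta$ may be so small that a typical episode is never disturbed.
\item Suppose that the environment is arbitrary and the guards may be random. If the monoid is in the class $\DA$, the reward is learnable in time polynomial in $|S|$, $H$ and $1/\varepsilon$. Otherwise, statistical query learners have superpolynomial cost (Theorem~\ref{thm:da}).
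\end{enumerate}
The first result covers all tasks of linear temporal logic on finite traces (LTL$_f$). The second covers all acyclic machines, including those for the three tasks in \cite{krug}. Both upper bounds carry over to smooth continuous environments, with a degree that is independent of the size of the guards (Corollary~\ref{cor:cont}).

One algorithm, which we call MSRM, attains both bounds. It rests on a structural theorem: if two histories lead to different future rewards, the difference shows in the correlation of the reward with \emph{constantly many} future observations (Theorem~\ref{thm:frames}). These observations may be far apart, unlike those in a frame stack.

Several other methods learn RMs or their labels from raw states. Hyde and Santos \cite{hyde} and Shehab et al.\ \cite{shehab} use constraint solving, and Umili et al.\ \cite{umili} use gradient descent. To our knowledge, none of them has a polynomial time guarantee. Allchin \cite{allchin} observes in experiments that agents tend not to learn the state of permutation automata. This is consistent with our first result.

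In learning theory, automata are efficiently learnable with membership and equivalence queries \cite{angluin}, which an environment does not provide. Under arbitrary input distributions, branching programs of width three are already as hard to learn as DNF formulas \cite{ergun}. Polynomial algorithms from random examples are known for shuffle ideals under restricted distributions \cite{aaek,chen} and for random automata \cite{cheng}. Counter-free automata can be simulated by constant-depth circuits. The low-degree method learns such circuits under the uniform distribution \cite{lmn} and under high-temperature graphical models \cite{cgmv}, but it takes quasi-polynomial time.

Our proofs adapt several known ideas. MSRM merges states layer by layer, as do Ron et al.\ \cite{ron}. Their method assumes that states are distinguishable, and spectral methods \cite{mossel} assume nonsingularity, whereas we derive the property that we need. The expansion in Lemma~\ref{lem:expand} is a form of the Richardson iteration used in derandomization \cite{cohen,pyne}. Here its remainder vanishes exactly, for an algebraic reason. The representation theory is classical \cite{amsv}. The lower bounds follow the method of Kearns \cite{kearns} and Blum et al.\ \cite{blum}, which Giapitzakis et al.\ \cite{giapitzakis} have applied to semiautomata.

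\section{Preliminaries}
This section defines the machines, the environments, and the learning problem.

\begin{definition}[SRM]
An SRM \cite{krug} has a set $Q$ of $n$ states, an initial state $q_0$, and guarded transitions with outputs. In each state, every observation $s\in S$ satisfies exactly one guard. Hence $s$ determines a map $\lambda(s)\colon Q\to Q$, which we call its \emph{label}, and outputs $\sigma(q,s)$, which we scale to $[0,1]$. The SRM has \emph{type} $M$ if $M$ is a monoid of maps on $Q$ that contains all labels.
\end{definition}
The labels are hidden from the learner. A type restricts neither the initial state nor the outputs. We identify a map with its $0/1$ matrix, which acts on row vectors. In an SRM with \emph{random guards}, $\lambda(s)$ is a distribution on $M$, and a label is drawn independently at each visit. This models events that the observation does not fully determine. Guards are deterministic unless we say otherwise.

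\begin{definition}[Counter-free monoids and $\DA$]
A monoid $M$ of maps on $Q$ is \emph{counter-free} if no $x\in M$ permutes two or more states cyclically. Equivalently, $x^n=x^{n+1}$ for all $x\in M$. The monoid is in $\DA$ if $(xy)^\omega x(xy)^\omega=(xy)^\omega$ for all $x,y\in M$, where $z^\omega$ is the idempotent power of $z$.
\end{definition}
A language is definable in LTL$_f$ exactly if its minimal automaton is counter-free \cite{mcnaughton,degiacomo}. The subclass $\DA$ corresponds to first-order logic with two variables \cite{therien}. We use the following result of Almeida et al.\ \cite[Section~4]{amsv}.

\begin{proposition}[Triangular form]\label{prop:da}
A finite monoid of real matrices is in $\DA$ if and only if, in some basis, all its elements are upper triangular with diagonal entries in $\{0,1\}$.
\end{proposition}
The Office World \cite{icarte} illustrates the classes. Visiting three rooms in a given order is an acyclic task: the only cycles of its machine are self-loops, so its monoid is in $\DA$. Strictly alternating between fetching and delivering coffee is counter-free but not in $\DA$. Visiting the mail room an even number of times requires a counter.

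An MDP with a memoryless exploration policy generates a Markov chain $s_0,\dots,s_H$, where $s_0$ is fixed and $H\ge2$. Its transition probabilities are unknown and may depend on time. The set $S$ is finite, except in Corollary~\ref{cor:cont}. The SRM is in state $q_t$ after reading $s_1,\dots,s_t$.

\begin{definition}[Learning problem]
The learner receives independent episodes $(s_1,\dots,s_H,Y)$ with $Y=\sigma(q_{H-1},s_H)$. The \emph{target} is $f=\E[Y\mid s_1,\dots,s_H]$. With probability $1-\delta$, the learner has to return a predictor $\hat f$ with $\E|\hat f-f|\le\varepsilon$.
\end{definition}
For deterministic guards, $f=Y$. If the SRM also pays rewards at earlier steps $t$, each of them can be learned by taking $H=t$. We write $X_t$ for the matrix $\lambda(s_t)$, or for its mean if the guards are random.

\begin{definition}[Noisy environment]
The environment is \emph{$\beta$-noisy} if the following holds for every label $x$ that can occur at one of the steps $1,\dots,H-1$. For each $1\le t<H$, the probability of $\lambda(s_t)=x$, given all states other than $s_t$, is at least $\beta$.
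\end{definition}
This holds if all transition probabilities are at least $\sqrt\beta$. In particular, take any environment and let it jump to a uniformly random state with probability $\varepsilon/H$ per step. The distribution of episodes changes by at most $\varepsilon$ in total variation, and the new environment is noisy with $\beta=(\varepsilon/(H|S|))^2$.

A \emph{statistical query} (SQ) learner \cite{kearns} accesses episodes only through expectations of $[-1,1]$-valued functions, which it receives up to a tolerance $\tau$. Its \emph{cost} is the number of queries divided by $\tau^2$.

\section{Frames of an Episode}
In this section, we show that constantly many observations, or \emph{frames}, suffice to tell histories apart. For a set $T$ of timesteps, let $s_T=(s_t)_{t\in T}$.

\begin{definition}[Frame property]\label{def:frames}
An SRM in an environment has the \emph{$(k,C)$-frame property}, where $C\ge1$, if the following holds for all $t<H$, all possible values of $s_t$, and all row vectors $b\in\R^Q$. Conditionally on $s_t$, the function $g=bX_{t+1}\cdots X_{H-1}\sigma(\cdot,s_H)$ satisfies
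\[
\E|g|\le C\sum_{T\subseteq\{t+1,\dots,H\},\ |T|\le k}\E\bigl|\E[g\mid s_T]\bigr|.
\]
\end{definition}
A parity of independent bits violates this inequality, because it averages to zero as soon as one bit is left free. To rule out such cancellation, we first reduce the problem to the irreducible factors of the transition matrices. We then treat each factor by a positivity argument.

\subsection{Reduction to Irreducible Factors}
Let $s_0,\dots,s_h$ be a finite Markov chain with $s_0$ fixed and $h\ge1$. Let $X_t$ be an $n\times n$ matrix determined by $s_t$, and put $P_{ij}=X_{i+1}\cdots X_j$. Let
\[
\R^n=V_1\supsetneq V_2\supsetneq\dots\supsetneq V_{\ell+1}=0
\]
be subspaces that all $X_t$ preserve. We write $\varphi_r(X)$ for the map that $X$ induces on $V_r/V_{r+1}$.

Consider a segment $\pi=(s_i,\dots,s_j)$ with $i<j$ that has positive probability. An \emph{$r$-correction} for $\pi$ is a real function $\psi_\pi$ of two states such that the matrix
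\[
G^r_{ij}=\E'\bigl[\psi_\pi(s'_{i+1},s'_{j-1})\,P'_{ij}\bigm| s'_i=s_i,\ s'_j=s_j\bigr]
\]
satisfies $\varphi_r(G^r_{ij})=\varphi_r(P_{ij})$. The primes refer to an independent copy of the chain. Thus, a correction reproduces the effect of $\pi$ on one factor by reweighting the two ends of a random segment.

\begin{lemma}[From corrections to frames]\label{lem:expand}
Let $A\ge1$. Suppose that for every $r$ and all $i<j$, the segments have $r$-corrections with $\E[\,\|\psi_\pi\|_\infty\mid s_i,s_j]\le A$. Then for every row vector $b$ and column vector $\rho$, the function $g=bP_{0h}\rho$ satisfies
\[
\E|g|\le(3hA)^n\max_{|T|\le6n}\E\bigl|\E[g\mid s_T]\bigr|.
\]
\end{lemma}

\begin{proof}
Fix a trajectory. Put $G^r_{jj}=I$, and $R^r_{ij}=X_{i+1}G^r_{i+1,j}-G^r_{ij}$ for $i<j$. We have $\varphi_r(R^r_{ij})=0$, so $R^r_{ij}$ maps $V_r$ into $V_{r+1}$. Telescoping the products $P_{0i}G^r_{ij}$ over $i$ gives
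\[
P_{0j}=G^r_{0j}+\sum_{i<j}P_{0i}R^r_{ij}.
\]
Apply this identity to $P_{0h}$ with $r=\ell$, then to each resulting $P_{0i}$ with $r=\ell-1$, and so on down to $r=1$. Every term that still contains a matrix $P_{0i}$ ends in a product of the form $R^1R^2\cdots R^\ell$, which is zero. Hence
\[
P_{0h}=\sum_{r=1}^{\ell}\ \sum_{0\le i_r<\dots<i_\ell=h}G^r_{0i_r}R^{r+1}_{i_ri_{r+1}}\cdots R^\ell_{i_{\ell-1}i_\ell}.
\]

Expanding the differences $R^r_{ij}$ leaves at most $\sum_{j<\ell}(2h)^j\le(3h)^n$ signed products. Each product $\Pi$ runs over consecutive intervals with endpoints $0=t_0<\dots<t_m=h$, where $m\le2n$. At most $n$ of its factors are matrices $G$. The others are single steps $X_t$, which have the same form with $\psi=1$.

Fix one such product. Let $U=\{t_1,\dots,t_m\}$, and let $T$ consist of the positive timesteps among $t_{a-1}+1$, $t_a-1$ and $t_a$ for $1\le a\le m$. Then $U\subseteq T$ and $|T|\le6n$. The segments of a Markov chain are independent given their endpoints. Therefore,
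\[
b\Pi\rho=\E'[\psi_1\cdots\psi_m\,g(s')\mid s'_U=s_U],
\]
where $\psi_a$ is the weight function of the $a$-th factor. As a function of $s'$, the product of the weights depends only on $s'_T$. Consequently,
\[
|b\Pi\rho|\le\Bigl(\prod_{a}\|\psi_a\|_\infty\Bigr)\cdot\E\Bigl[\,\bigl|\E[g\mid s_T]\bigr|\Bigm| s_U\Bigr].
\]
Now let the trajectory be random. The second factor depends only on $s_U$. Given $s_U$, the norms $\|\psi_a\|_\infty$ are independent, so the first factor has conditional mean at most $A^n$. Taking expectations and summing over all products proves the claim.\qed
\end{proof}

\subsection{Corrections for Counter-Free Machines}
The next lemma is the only place where we use the absence of counters. It is a standard fact about irreducible matrix semigroups, and we include its short proof.

\begin{lemma}[No cancellation]\label{lem:algebra}
Let $N\ne\{0\}$ be a finite semigroup of real matrices that acts irreducibly and satisfies $x^n=x^{n+1}$ for all $x\in N$. Then $N$ contains an idempotent $e\ne0$ such that
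\begin{enumerate}
\item $eye\in\{0,e\}$ for all $y\in N$;
\item for every $z\in N\setminus\{0\}$, there are $x,x'\in N$ with $exzx'e=e$; and
\item every element of $N$ is a linear combination of elements $yey'$ with $y,y'\in N$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Wedderburn's theorem, the span $\mathcal A$ of $N$ is a simple algebra that contains the identity matrix (see \cite[proof of Theorem~3.9]{amsv}). Nilpotent matrices have trace zero, so some element of $N$ is not nilpotent. Its $n$-th power is a nonzero idempotent. Let $e\in N$ be a nonzero idempotent of minimal rank.

Let $a\in eNe$. The idempotent $a^n$ satisfies $ea^ne=a^n$, so by minimality it is $0$ or $e$. If $a^n=e$, then $a=ae=a^{n+1}=e$. Thus, all elements of $eNe\setminus\{e\}$ are nilpotent. They are singular on the image of $e$, so multiplying one of them by an element of $eNe$ never gives $e$. Their span is therefore an ideal of the simple algebra $e\mathcal Ae$. All matrices in this ideal have trace zero, so it is the zero ideal. This proves (1).

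Simplicity gives $\mathcal Az\mathcal A=\mathcal A$ for every nonzero $z\in N$. With $z=e$, this is (3). It also shows that $e$ is a linear combination of elements $exzx'e$. One of them is nonzero, and (2) follows from (1).\qed
\end{proof}

\begin{theorem}[Constantly many frames suffice]\label{thm:frames}
Consider an SRM with $n$ states and type $M$.
\begin{enumerate}
\item If $M$ is counter-free and the environment is $\beta$-noisy, the frame property holds with $k=O_n(1)$ and $C=(H/\beta)^{O_n(1)}$.
\item If $M\in\DA$, it holds with $k=6n+1$ and $C=(3H)^n$ in every environment, also for random guards.
\end{enumerate}
In both cases, $k$ and $C$ are independent of $S$.
\end{theorem}

\begin{proof}
We start with (1). Let $\Lambda$ be the set of labels that can occur at the steps $1,\dots,H-1$. The subsets of $M$ form a finite monoid. Hence, some power $N=\Lambda^L$ with $1\le L=O_n(1)$ satisfies $NN=N$.

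Let $t$, $s_t$ and $g$ be as in Definition~\ref{def:frames}. Write $H-1-t=L_0+hL$ with $0\le L_0<L$. Condition on $s_{t+1},\dots,s_{t+L_0}$ and on $s_H$. If $h=0$, then $g$ is now constant and there is nothing to prove. Otherwise, group the remaining steps into $h$ blocks of length $L$. The blocks form a Markov chain with labels in $N$. Applying the noise condition $L$ times shows that, given all other blocks, a block has each label in $N$ with probability at least $\beta^L$.

We rename this chain $s_0,\dots,s_h$, so that $g$ has the form required in Lemma~\ref{lem:expand}. For every possible $N$, we fix a maximal chain of $N$-invariant subspaces. Then each factor $\varphi=\varphi_r$ is irreducible. We now construct a correction for a segment $\pi=(s_i,\dots,s_j)$. All probabilities are conditional on $s_i$ and $s_j$.

If $j-i\le3$, the segment has at most two interior positions. Let $\psi_\pi$ be the indicator that these positions carry the same labels as in $\pi$, divided by the probability of that event. Then $G^r_{ij}=P_{ij}$ and $\|\psi_\pi\|_\infty\le\beta^{-2L}$.

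Let $j-i\ge4$. If $\varphi(P_{ij})=0$, we take $\psi_\pi=0$. Otherwise, put $\alpha=\Pr[\varphi(P'_{ij})\ne0]>0$, and write
\[
P'_{ij}=X'_{i+1}\,Z\,X'_{j-1}\,X_j .
\]
Some $z\in N$ with $\varphi(z)\ne0$ has $\Pr[Z=z]\ge\alpha/|N|$. We apply Lemma~\ref{lem:algebra} to $\varphi(N)$ and choose preimages $e,x,x'\in N$, so that $\varphi(exzx'e)=\varphi(e)$. For $y,y'\in N$, define
\[
B_{yy'}=\{X'_{i+1}=yex,\ X'_{j-1}=x'ey'\},\qquad
p_{yy'}=\Pr[B_{yy'}\text{ and }\varphi(exZx'e)=\varphi(e)].
\]
Conditioning on $Z=z$ gives $p_{yy'}\ge\beta^{2L}\alpha/|N|$. By Lemma~\ref{lem:algebra}(1), $\varphi(exZx'e)$ is always $\varphi(e)$ or $0$. Hence
\[
\varphi\bigl(\E'[\one_{B_{yy'}}P'_{ij}]\bigr)=p_{yy'}\,\varphi(yey')\,\varphi(X_j).
\]
By Lemma~\ref{lem:algebra}(3), we can write $\varphi(P_{i,j-1})=\sum c_{yy'}\varphi(yey')$. Only finitely many such expansions are needed for a given $n$, so $\sum|c_{yy'}|=O_n(1)$. Therefore,
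\[
\psi_\pi=\sum_{y,y'}\frac{c_{yy'}}{p_{yy'}}\,\one_{B_{yy'}}
\]
is a correction of norm $O_n(\beta^{-2L}/\alpha)$. This case occurs with probability $\alpha$, so Lemma~\ref{lem:expand} applies with $A=O_n(\beta^{-2L})$.

Finally, we bound the maximum in that lemma by the sum over $T$ and average over the states on which we conditioned. These at most $L$ states become additional frames. This proves (1) with $k=(6n+1)L$.

For (2), we condition on $s_H$ only and do not form blocks. Proposition~\ref{prop:da} provides one-dimensional factors on which $M$ acts by $0$ and $1$. Thus, $\varphi_r(P_{ij})$ is a nonnegative number, also for random guards. We take the constant function
\[
\psi_\pi=\varphi_r(P_{ij})\big/\E[\varphi_r(P_{ij})\mid s_i,s_j],
\]
with $0/0=0$. It is an $r$-correction, and its norm has conditional mean at most $1$. Lemma~\ref{lem:expand} applies with $A=1$, and we average over $s_H$ as before.\qed
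\end{proof}

\section{Learning Symbolic Reward Machines by Merging}
We now turn the frame property into the algorithm MSRM. It builds an SRM with one layer $Z_t$ of states per timestep. Let $z_t\in Z_t$ be the state of this SRM after $t$ observations. Once $Z_{t-1}$ is built, the \emph{candidates} for the next layer are the pairs $c=(z,s)\in Z_{t-1}\times S$. An episode visits the candidate $c_t=(z_{t-1},s_t)$. Define
\[
p_c=\Pr[c_t=c],\qquad w_c(T,v)=\E[Y\,\one\{c_t=c,\ s_T=v\}]
\]
for $T\subseteq\{t+1,\dots,H\}$ with $|T|\le k$, and $v\in S^T$. We call the vector $u_c=w_c/p_c$ the \emph{signature} of $c$. Algorithm~\ref{alg} merges candidates with similar signatures. For $0<\varepsilon\le1$, its parameters are
\[
D=(H+1)^k,\quad \gamma=\frac{\varepsilon}{32CH},\quad \xi=\frac{\varepsilon\gamma}{32DH},\quad
K_0=|S|\Bigl\lceil\frac{nD}{\gamma}\Bigr\rceil^n,\quad K=\Bigl\lceil\frac{16K_0H}{\varepsilon}\Bigr\rceil,
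\]
and $\tau=\xi/(2(K+|S|)|S|^{k+1})$.

\begin{algorithm}
\caption{MSRM (Merging for SRMs)}\label{alg}
\begin{algorithmic}[1]
\State $Z_0=\{z_0\}$
\For{$t=1,\dots,H$}
  \State Compute estimates $\hat p_c\ge0$ and $\hat w_c(T,v)$ with tolerance $\tau$ from fresh episodes
  \State Put $\hat u_c=\hat w_c/\hat p_c$, or $\hat u_c=0$ if $\hat p_c=0$
  \If{$t<H$}
    \For{$K$ rounds, while unassigned candidates remain}
      \State For each candidate $c$, collect the unassigned $c'$ with the same $s$ and $\|\hat u_{c'}-\hat u_c\|_1\le3\gamma$
      \State Merge a nonempty collection of largest $\hat p$-mass into a new state of $Z_t$
    \EndFor
    \State For each $s$, merge the leftover candidates $(z,s)$ into one state of $Z_t$
  \EndIf
\EndFor
\State \Return the SRM whose output at step $H$ is $\hat u_{c_H}(\emptyset)$, clipped to $[0,1]$
\end{algorithmic}
\end{algorithm}

\subsection{MSRM Convergence}
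A merged state may represent a mixture of true states. The frame property holds for all vectors $b$, so it also applies to such mixtures. For this reason, the errors of the layers only add up.

\begin{theorem}[MSRM convergence]\label{thm:msrm}
If the $(k,C)$-frame property holds, MSRM returns a predictor with $\E|\hat f-f|\le\varepsilon$. This remains true if its episodes are drawn from a distribution within total variation distance $\xi/4$ of the true one.
\end{theorem}

\begin{proof}
Fix a layer $t$. There are at most $(K+|S|)|S|$ candidates. The tolerance and the change of distribution each contribute at most half of the bounds
\[
\sum_c|\hat p_c-p_c|\le\xi,\qquad\sum_c\|\hat w_c-w_c\|_1\le D\xi .
\]
Call $c$ \emph{good} if $p_c>0$ and $\|\hat u_c-u_c\|_1\le\gamma$. If $p_c>0$, then $\|u_c\|_1\le D$, and so
\[
\hat p_c\|\hat u_c-u_c\|_1\le\|\hat w_c-w_c\|_1+D|\hat p_c-p_c|.
\]
Hence, the candidates that are not good have $\hat p$-mass at most $\xi+2D\xi/\gamma$.

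Next, let $t<H$, and let $b_c$ be the distribution of $q_t$ given $c_t=c$. Given $s_t$, the future observations and labels are independent of the past. Thus,
\[
g_c:=\E[Y\mid c_t=c,\,s_{t+1},\dots,s_H]=b_cX_{t+1}\cdots X_{H-1}\sigma(\cdot,s_H).
\]
Let $c$ and $c'$ have the same observation $s$. Then $\|u_c-u_{c'}\|_1$ is exactly the sum in Definition~\ref{def:frames} for $g=g_c-g_{c'}$. Consequently,
\begin{equation}\label{eq:sig}
\E[\,|g_c-g_{c'}|\mid s_t=s]\le C\|u_c-u_{c'}\|_1,\qquad\|u_c-u_{c'}\|_1\le D\|b_c-b_{c'}\|_1 .
\end{equation}

We now bound the leftover mass. Group the good candidates by their observation and by the cell of $b_c$ in a grid of side length $1/\lceil nD/\gamma\rceil$. There are at most $K_0$ groups. By \eqref{eq:sig}, the estimated signatures in one group are within $3\gamma$ of each other. If part of a group is left over, this part was contained in an available collection in each of the $K$ rounds. The chosen collections are disjoint and have total $\hat p$-mass at most $2$. So the leftover part has $\hat p$-mass at most $2/K$. Altogether, $c_t$ is left over or not good with probability at most
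\[
2\xi+2D\xi/\gamma+2K_0/K\le\varepsilon/(4H).
\]

Finally, put $f_t=\E[Y\mid z_t,s_{t+1},\dots,s_H]$, so that $f_0=f$. For $1\le t<H$, we have $f_{t-1}=g_{c_t}$. Since $z_t$ determines $s_t$, the function $f_t$ is the mean of $g_{c'}$, where $c'$ is drawn independently from the distribution of $c_t$ given $z_t$. If $c_t$ and $c'$ are both good and not left over, their signatures are within $8\gamma$. In all other cases, $|g_{c_t}-g_{c'}|\le1$. By \eqref{eq:sig},
\[
\E|f_{t-1}-f_t|\le8C\gamma+\varepsilon/(2H)\le\varepsilon/H.
\]
In the last layer, $f_{H-1}=u_{c_H}(\emptyset)$. Hence $\E|f_{H-1}-\hat f|\le\gamma+\varepsilon/(4H)\le\varepsilon/H$. Adding these $H$ bounds completes the proof.\qed
\end{proof}

\begin{corollary}[Finite state spaces]\label{cor:finite}
Fix $n$. MSRM learns counter-free SRMs in $\beta$-noisy environments in time $\mathrm{poly}(|S|,H,1/\beta,1/\varepsilon,\log(1/\delta))$. It learns SRMs with a type in $\DA$ and possibly random guards in all environments in time $\mathrm{poly}(|S|,H,1/\varepsilon,\log(1/\delta))$. In both cases, it is an SQ learner of polynomial cost.
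\end{corollary}

\begin{proof}
With $k$ and $C$ from Theorem~\ref{thm:frames}, the number of estimates, $K$ and $1/\tau$ are polynomial. By Hoeffding's inequality, polynomially many episodes make all estimates accurate with probability $1-\delta$. Theorem~\ref{thm:msrm} then applies.\qed
\end{proof}

MSRM needs no knowledge of the machine beyond $n$. Moreover, the tolerated perturbation $\xi/4$ does not depend on $|S|$. This allows us to discretize a continuous environment as finely as necessary.

\begin{corollary}[Continuous state spaces]\label{cor:cont}
Fix $n$ and $d$, and let $S=[0,1]^d$. Consider a counter-free SRM whose guards are Boolean combinations of $F$ linear inequalities. Suppose that
\begin{enumerate}
\item the transition densities are at most $B$, and the transition distributions from $s$ and $s'$ are within total variation distance $B\|s-s'\|_\infty$; and
\item the transition densities are at least $1/B$, and the region of each label has volume $0$ or at least $1/B$.
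\end{enumerate}
Then an SRM with box guards and $\E|\hat f-Y|\le2\varepsilon$ can be learned in time $\mathrm{poly}(F,H,B,1/\varepsilon,\log(1/\delta))$. For a type in $\DA$, the second assumption is not needed.
\end{corollary}

\begin{proof}
Divide $S$ into $m^d$ equal cells. Call a cell \emph{cut} if its closure meets one of the $F$ hyperplanes. In the direction of the largest component of its normal, a hyperplane meets at most $d+1$ cells per column. Thus, the cut cells have total volume at most $F(d+1)/m$. Labels and outputs are constant on every uncut cell.

We define a finite instance on the cells. From a cell, it moves as the environment does from the center of that cell. Cut cells receive the label and the outputs of an arbitrary uncut cell. Couple the two processes step by step. The cell sequences and the rewards then agree except with probability at most
\[
\eta=HB\,(1+F(d+1))/m.
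\]

Under both assumptions, the transition probabilities of the finite instance lie between $m^{-d}/B$ and $Bm^{-d}$. Given the previous and the next cell, each cell therefore has probability at least $m^{-d}/B^3$. If $m\ge2BF(d+1)$, each label in use covers a fraction of at least $1/(2B)$ of the cells. So the instance is noisy with $\beta=1/(2B^4)$. For a type in $\DA$, no noise bound is required.

In either case, $\xi$ does not depend on $m$, and a polynomial $m$ gives $\eta\le\xi/4$. We run MSRM on the cell sequences of the real episodes. By Theorem~\ref{thm:msrm}, its error is at most $\varepsilon$ in the finite instance. Its error in the real environment is therefore at most $\varepsilon+\eta\le2\varepsilon$.\qed
\end{proof}

\section{Limits of Efficient Learning}
In this section, we show that neither class of monoids in Corollary~\ref{cor:finite} can be enlarged. We take $\delta=1/3$. In all hard instances, $s_H$ is a special terminal state and all earlier outputs are zero. Thus, seeing the whole reward sequence would not help the learner.

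\begin{lemma}[SQ bound, after \cite{blum}]\label{lem:sq}
Consider $J\ge6$ instances with the same Markov chain and with $Y\in\{0,1\}$. Let their targets be $f_a=\alpha+g_a$ for a constant $\alpha\in[0,1]$. Suppose that $|\E g_ag_b|\le1/J$ and $\E|f_a-f_b|>2\varepsilon$ for all $a\ne b$. Then every SQ learner for these instances has cost at least $J/16$.
\end{lemma}

\begin{proof}
Whenever the tolerance permits, answer a query $\chi$ as if $Y$ were an independent bit with mean $\alpha$. In instance $a$, this answer is off by $\E[(\chi(\cdot,1)-\chi(\cdot,0))g_a]$. The Gram matrix of the $g_a$ has norm at most $2$, so the squares of these errors sum to at most $8$. The answer is therefore valid for all but $8/\tau^2$ instances.

Fix the random choices of a learner that makes $q$ queries. It returns the same predictor on all but $8q/\tau^2$ instances, and this predictor is accurate for at most one instance. Averaging over the random choices gives $8q/\tau^2+1\ge2J/3$, which implies the claim.\qed
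\end{proof}

\subsection{Noisy Environments}
\begin{theorem}[Dichotomy for noisy environments]\label{thm:counter}
Let $M$ be a monoid of maps on $Q$. If $M$ is counter-free, SRMs of type $M$ are learnable in $\beta$-noisy environments with polynomial time and SQ cost. Otherwise, there are constants $\beta,\varepsilon>0$ for which every SQ learner has cost $2^{\Omega(|S|)}$. This holds even if $H=|S|$ and the observations before the terminal one are independent and uniform.
\end{theorem}

\begin{proof}
The first claim is part of Corollary~\ref{cor:finite}. For the second, let $x\in M$ permute $p\ge2$ states cyclically. After replacing $x$ by a power, we may assume that $p$ is prime. Let $q_0$ be one of these states, and let $Y=1$ exactly if $q_{H-1}=q_0$. Let $H=m+1$, and let $s_1,\dots,s_m$ be independent and uniform on $\{1,\dots,m\}$.

A function $a\colon\{1,\dots,m\}\to\{0,\dots,p-1\}$ defines the labels $\lambda(s)=x^{a(s)}$. With $\zeta=\exp(2\pi\mathrm i/p)$, the target is
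\[
f_a=\frac1p+g_a,\qquad g_a=\frac1p\sum_{j=1}^{p-1}\ \prod_{t=1}^m\zeta^{j\,a(s_t)}.
\]
Draw $J=\lfloor2^{cm}\rfloor$ such functions uniformly at random, where $c=c(p)\in(0,1)$ is small. For large $m$, Hoeffding's inequality and a union bound show that the following holds with positive probability. Each $a$ takes every value at least $m/(2p)$ times. Moreover, for any two of the functions $a,b$ and all $(j,l)\not\equiv(0,0)$ modulo $p$,
\[
\Bigl|\frac1m\sum_{s}\zeta^{j\,a(s)+l\,b(s)}\Bigr|\le\frac12 .
\]

These instances are $1/(2p)$-noisy. Since the observations are independent, we get $|\E g_ag_b|\le2^{-m}\le1/J$ and $\E g_a^2\ge(p-1)/p^2-2^{-m}$. The targets are Boolean, so
\[
\E|f_a-f_b|=\E(g_a-g_b)^2\ge1/p-4\cdot2^{-m}.
\]
For large $m$, Lemma~\ref{lem:sq} applies with $\varepsilon=1/(4p)$.\qed
\end{proof}

The restriction to SQ learners matters here, because Gaussian elimination solves these particular instances from exact rewards.

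\subsection{Arbitrary Environments}
Random guards can imitate a weak counter even in a counter-free machine. The next lemma shows that they can do so in every monoid outside $\DA$. A \emph{mixture} is a convex combination of the matrices in $M$.

\begin{lemma}[Hidden sign]\label{lem:sign}
If $M\notin\DA$, there are a mixture $X$, a matrix $\Delta=\Delta^2\ne0$ and a number $\theta\in(0,1)$ such that $X\Delta=\Delta X=0$ and both $X\pm\theta\Delta$ are mixtures.
\end{lemma}

\begin{proof}
First, we find a singular mixture in which every element of $M$ has positive weight. By Proposition~\ref{prop:da}, the action of $M$ has an irreducible factor $\varphi$ that is not one-dimensional with values in $\{0,1\}$. It suffices to make the mixture singular on this factor.

Suppose that some $\varphi(z)$ is nonzero and singular. Let $U$ be the formal sum of all elements of $M$. The span of $\varphi(M)$ is a simple algebra, so it is spanned by $\varphi(MzM)$. Hence, $\varphi(U)=\varphi(W)$ for a formal linear combination $W$ of elements of $MzM$. The coefficients of $UzU$ are positive on $MzM$ and zero elsewhere. For small $\eta>0$, all coefficients of $UzU+\eta(U-W)$ are therefore positive. Its image $\varphi(U)\varphi(z)\varphi(U)$ is singular.

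If there is no such $z$, the nonzero elements of $\varphi(M)$ form a nontrivial finite group that acts irreducibly. This group fixes no nonzero vector, so its elements sum to zero. We give $z\in M$ the weight $1/|\varphi^{-1}(\varphi(z))|$ and obtain a positive combination with image zero.

In both cases, we normalize the combination to a mixture $\bar X$ and put $X=\bar X^n$. Since $M$ contains the identity, all weights of $X$ are positive. Let $\Delta\ne0$ be the projection onto the kernel of $X$ along its image. It satisfies $X\Delta=\Delta X=0$. It is also a polynomial in $\bar X$, and hence a linear combination of elements of $M$. The coefficients of this combination sum to zero, because $\Delta\one=\Delta X\one=0$ for the all-ones column $\one$. Thus, $X\pm\theta\Delta$ are mixtures for small $\theta$.\qed
\end{proof}

\begin{theorem}[Dichotomy for arbitrary environments]\label{thm:da}
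Let $M$ be a monoid of maps on $Q$, and put $\nu=|S|H/\varepsilon$. If $M\in\DA$, SRMs of type $M$ with random guards are learnable in all environments with time and SQ cost $\nu^{O(1)}$. Otherwise, there are instances with arbitrarily large $\nu$ on which every SQ learner has cost $\nu^{\Omega(\log\nu)}$.
\end{theorem}

\begin{proof}
The first claim is part of Corollary~\ref{cor:finite}. For the second, take $X$, $\Delta$ and $\theta$ from Lemma~\ref{lem:sign}. Choose states $q_0$ and $q^*$ with $\kappa=\Delta(q_0,q^*)\ne0$, and let $Y=1$ exactly if $q_{H-1}=q^*$. Let $H=m+1$. For $1\le t\le m$, let $s_t=(t,v_t)$ with independent uniform $v_t\in\{0,1\}^m$.

For $a=(a_1,\dots,a_m)\in(\{0,1\}^m)^m$, give the observation $(t,v)$ a random label with mean $X+(-1)^{\langle a_t,v\rangle}\theta\Delta$. All mixed products of $X$ and $\Delta$ vanish. Hence
\[
f_a=X^m(q_0,q^*)+\kappa\,\theta^m(-1)^{\sum_t\langle a_t,v_t\rangle}.
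\]
Distinct parities are orthogonal, and $\E|f_a-f_b|=|\kappa|\theta^m$ for $a\ne b$. Lemma~\ref{lem:sq} applies with $\varepsilon=|\kappa|\theta^m/3$ and $J=2^{m^2}$, whereas $\nu=2^{\Theta(m)}$.\qed
\end{proof}

\section{Conclusion}
We classified the transition monoids for which rewards can be inferred efficiently without a labeling function. Under inverse-polynomial noise, polynomial SQ learning is possible exactly for counter-free monoids, and thus for every fixed LTL$_f$ task. In arbitrary environments with random guards, it is possible exactly for $\DA$.

These results concern the inference of the reward, and they do not address exploration. If another policy makes each episode at most $B$ times as likely as the exploration policy does, the learned SRM predicts its final reward with error at most $B\varepsilon$. The degrees of our polynomials depend on $n$, and the learned SRM is much larger than the true one. One case remains open: we do not know whether counter-free machines outside $\DA$ are learnable in polynomial time when the guards are deterministic and no noise is assumed.

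\end{document}
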